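\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\begin{document}

\title[Normality for Contingent Exposure Effects]{Asymptotic Normality for Contingent Exposure Effects: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Menzel (2026) asserts that inverse probability weighting estimators of contingent average exposure effects are asymptotically normal after division by a random scale. As stated, the theorem is false: it fails in a Bernoulli experiment in which units interfere in pairs. This note amends it in three places, shows by example that no amendment can be dropped, and gives a short, self-contained proof of the amended theorem. The principal change is to measure influence in mean square. The original rate condition on influence is then both sufficient and sharp. The result allows for a random estimand, a matrix scale that stays random in the limit, growing clusters, unbounded weights, and units that affect the whole population. The proof consists of an orthogonal projection and one Taylor expansion, and needs no covariance calculation for quadruples of units.
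\end{abstract}

\maketitle

\section{Introduction}

This note concerns inference from a single randomized experiment in which every outcome may depend on every treatment. In a vaccine trial, for example, immunizing one well-placed person may prevent an outbreak. Both the benefit of the vaccine to everyone else and the precision with which it is estimated then depend on the assignment that was drawn.

\cite{Men26} handles such problems by letting the estimand vary with the assignment. His main result, Theorem 5.3, is a central limit theorem for the error of an inverse probability weighting (IPW) estimator, standardized by a random matrix $\Omega_n$. His argument splits a Stein discrepancy into three terms. Most of the work goes into showing that a quadratic form in the estimation errors concentrates around $\Omega_n$, which is done by classifying quadruples of units according to how their neighborhoods overlap.

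\subsection{Contribution}

I do not prove that theorem as printed, because it is false (Example \ref{ex:pairs}). I prove its conclusion, under the same rate conditions, after three amendments:
\begin{enumerate}
\item Influence is bounded in mean square rather than in mean. A small set of arbitrarily influential units is exempt from the bound.
\item The sum defining $\Omega_n$, and the bound on neighborhood sizes, refer to all units whose dependency neighborhoods overlap.
\item Treatments in a dependency neighborhood are independent of those outside it.
\end{enumerate}
The conclusion can fail if any one of these is omitted. The second reflects how the original proof counts pairs. The third holds for Bernoulli designs and for Menzel's hierarchical design. I also determine the exact rate that is needed if influence is bounded only in mean.

The proof is shorter because the concentration step can be omitted. The matrix $\Omega_n$ is a sum of conditional covariances, one for each unit, and the $i$th of them cancels the $i$th first-order Taylor term exactly, under the same conditioning. Interference between distant units is handled beforehand by one orthogonal projection. A random matrix scale is carried through the same calculation at no extra cost. The only limit theorems used are L\'evy's continuity theorem and the continuous mapping theorem.

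\subsection*{Organization}

Section \ref{sec:setup} defines the estimand and the estimator. Section \ref{sec:stat} gives the counterexamples, the amended assumptions and the theorem. The proofs are in Appendix \ref{sec:proofs}.

\subsection*{Literature}

\textbf{Design-based inference.} The framework, the scale $\Omega_n$, and the idea of conditioning on treatments outside a dependency neighborhood are from \cite{Men26}. I know of no other proof of his theorem or of a corrected version. The assignment-conditional direct effect appears in \cite{SAH21}, who also show that interference can invalidate conventional standard errors. Example \ref{ex:pairs} is an instance of that phenomenon. Central limit theorems for nonrandom direct effects under long-range or dense interference are given by \cite{Chi19}, \cite{LWa22} and \cite{PWa26}.

\textbf{Conditional centering.} The use of conditional centering in place of mixing comes from the theory of random fields; see \cite{JKu94} and, for a self-normalized limit, \cite{CJa98}. \cite{Deb25} obtains Gaussian scale mixtures under dense dependence by the method of moments, assuming bounds on discrete derivatives of every order. Only first differences are restricted here, but the design must have independent blocks.

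\textbf{Methods of proof.} Differentiating a characteristic function is the form of Stein's method used by \cite{Tik80} and \cite{Bol82}. Mixed normal limits on Wiener space are obtained in this way by \cite{NNu10}, and by interpolation in \cite{NNP16}. Proposition \ref{prp:gauss} is a discrete relative of those arguments. Lemma \ref{lem:cut} uses the orthogonal decomposition of \cite{Hoe48} and \cite{ESt81}. It adapts the familiar fact that a function of small total influence is close to its low-degree part \citep{ODo14}.

\section{Problem Description}\label{sec:setup}

\subsection{Network Experiment}

Units $1,\dots,n$ receive treatments $\D\in\{0,1\}^n$ drawn from a known law $\pi_0$. The potential outcomes $Y_i(\cdot)$ are fixed functions of the entire assignment, and $Y_i=Y_i(\D)$ is observed. The exposure of unit $i$ is determined by the treatments on a nonempty set $\N(i)$. For each of $m$ exposure levels $t$, with $m$ fixed, a target law $\pi_{it}$ on $\{0,1\}^{\N(i)}$ is given. As in Menzel's theorem, it does not depend on the remaining treatments $\D_{-\N(i)}$. The estimand is the random vector $V^*$ with entries
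\[
V^*(t)=\frac1n\sum_{i=1}^n\sum_{\bd}\pi_{it}(\bd)\,Y_i(\bd;\D_{-\N(i)}).
\]
Contingent average exposure effects are differences between these entries.

\subsection{Estimation}

Throughout, each $\bd$ in the support of $\pi_{it}$ has positive conditional probability given $\D_{-\N(i)}$. The IPW estimator $\hat V_n$ has entries
\[
\hat V_n(t)=\frac1n\sum_{i=1}^n r_{it}Y_i,\qquad
r_{it}=\frac{\pi_{it}(\D_{\N(i)})}{\pi_0(\D_{\N(i)}\mid\D_{-\N(i)})}.
\]
Write $E_i=\E[\,\cdot\mid\D_{-\N(i)}]$. For any function $h$,
\begin{equation}\label{eq:ipw}
E_i[r_{it}h(\D)]=\sum_{\bd}\pi_{it}(\bd)\,h(\bd;\D_{-\N(i)}).
\end{equation}
Hence $E_ir_{it}=1$, and the estimation error is an average of conditionally centered vectors:
\[
\hat V_n-V^*=\frac1n\sum_{i=1}^nu_i,\qquad u_i(t)=(\id-E_i)(r_{it}Y_i).
\]

\section{Statistical Properties}\label{sec:stat}

\subsection{Preliminaries}

Each unit has a dependency neighborhood $\A(i)$. The \emph{influence} $\varphi_{ij}(\bd)$ is the maximum minus the minimum of $Y_j$ when the treatments on $\N(j)$ are set to $\bd$, those on $\A(i)\setminus\N(j)$ vary freely, and all others keep their realized values.

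In \cite{Men26}, $\A(i)$ is a smallest set for which $\D_{\N(i)}$ is independent of $\D_{-\A(i)}$, and $A_n$ bounds $|\A(i)|$. His scale matrix and his influence condition are
\begin{gather}
\Omega_n^0=n^{2\varrho-2}\sum_{i=1}^n\sum_{j\in\A(i)}\cov(u_i,u_j\mid\D_{-\A(i)}),\nonumber\\
\frac1n\sum_{i:\,i\ne j}\E\varphi_{ij}(\bd)\le C_n^0\quad\text{for all $j$ and $\bd$}.\label{eq:mean}
\end{gather}
Outcomes are bounded, $B_n$ bounds moments of the weights, and the eigenvalues of $\Omega_n^0$ are bounded away from zero and infinity. The definition of $\varrho>0$ requires $n^{2\varrho}A_nB_n=O(n)$, and the statement of his theorem adds the reverse inequality. The claim is that $n(C_n^0)^2/A_n\to0$ implies
\[
n^{\varrho}(\Omega_n^0)^{-1/2}(\hat V_n-V^*)\stackrel{d}{\to}N(0,I).
\]

The next three examples satisfy all of these hypotheses, with $m=1$, $\varrho=1/2$, and $A_n,B_n$ constant. In each, $n$ is even, the units are matched in pairs $\{i,i'\}$, and $\epsilon_i=2D_i-1$. The set $\N(i)$ consists of one unit, which the target law treats with probability one.

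\begin{ex}\label{ex:pairs}\textbf{(Reciprocal Spillovers)}
Let the $D_i$ be independent fair coins, let $\N(i)=\A(i)=\{i\}$, and let $Y_i=1+c\epsilon_{i'}$ with $0<c<1$. Then \eqref{eq:mean} holds with $C_n^0=2c/n$, so $n(C_n^0)^2\to0$. Since $u_i=\epsilon_iY_i$,
\[
\Omega_n^0=\frac1n\sum_iY_i^2\in[(1-c)^2,(1+c)^2],\qquad\Omega_n^0\stackrel{p}{\to}1+c^2.
\]
The $n/2$ sums $u_i+u_{i'}=\epsilon_i+\epsilon_{i'}+2c\epsilon_i\epsilon_{i'}$ are i.i.d.\ with variance $2+4c^2$. Therefore
\[
\sqrt n\,(\Omega_n^0)^{-1/2}(\hat V_n-V^*)\stackrel{d}{\to}N\Big(0,\frac{1+2c^2}{1+c^2}\Big)\ne N(0,1).
\]
\end{ex}

Menzel's Appendix D bounds averages of products of influences by powers of $C_n^0$, which \eqref{eq:mean} does not permit. In this example $n^{-2}\sum_{i\ne j}\varphi_{ij}\varphi_{ji}$ equals $n(C_n^0)^2$.

\begin{ex}\label{ex:shared}\textbf{(Shared Exposures)}
Keep the same design and set $Y_i\equiv1$. Let $\N(i)=\N(i')$ consist of the first member of the pair, so that $\A(i)=\N(i)$. Then $u_i=u_{i'}$ is a fair sign and $\Omega_n^0=1$, but $\sqrt n(\hat V_n-V^*)$ converges to $N(0,2)$. Summing over $j\in\A(i)$ misses half of the covariances.
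\end{ex}

\begin{ex}\label{ex:parity}\textbf{(Parity Design)}
Let $\N(i)=\{i\}$, $Y_i\equiv1$, and $\pi_0(\D)=2^{-n}(1+\chi/2)$, where $\chi=\prod_i\epsilon_i$. Any $n-1$ treatments are independent fair coins, so $\A(i)=\{i,i'\}$ is a dependency neighborhood in Menzel's sense. The weights are $r_i=2D_i/(1+\chi/2)\le4$. Given the other treatments, each assignment of a pair has probability at least $1/8$, and $r_i+r_{i'}$ is zero at one of them and at least $4/3$ at the others. Thus $\Omega_n^0$ is bounded away from zero and infinity. Yet $V^*=1$ and $\hat V_n=(1+\chi/2)^{-1}+o_p(1)$, so the estimator is inconsistent.
\end{ex}

\subsection{Assumptions}

The first two assumptions are Menzel's.

\begin{ass}\label{ass:Y}\textbf{(Potential Outcomes)}
There is a constant $B_Y$ with $|Y_i(\bd)|\le B_Y$ for all $n$, $i$ and $\bd$.
\end{ass}

\begin{ass}\label{ass:r}\textbf{(Positivity)}
There are numbers $B_n\ge1$ with $\var(r_{it}^2)\le B_n^2$ for all $i$ and $t$.
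\end{ass}

This is his condition with $s=2$, with the superscript read as a power, as in his proof. The next assumption responds to Examples \ref{ex:shared} and \ref{ex:parity}. Write $i\sim j$ if $\A(i)\cap\A(j)\neq\emptyset$.

\begin{ass}\label{ass:design}\textbf{(Design Dependence)}
For each $i$, the set $\A(i)$ contains $\N(i)$, the vector $\D_{\A(i)}$ is independent of $\D_{-\A(i)}$, and at most $A_n$ units $j$ satisfy $j\sim i$.
\end{ass}

For a Bernoulli design one takes $\A(i)=\N(i)$. For independently randomized clusters one takes the union of the clusters that meet $\N(i)$, as Menzel does in his Appendix B. The overlapping two-stage design of his Appendix C may require much larger sets, and I make no separate claim for it.

\begin{ass}\label{ass:infl}\textbf{(Bounded Influence)}
There is a nonrandom set $H$ of at most $nC_n$ units such that
\[
\frac1{n^2}\sum_{j\notin H}\max_{\bd}\sum_{i\notin H,\;i\not\sim j}\E\big[\varphi_{ij}(\bd)^2\big]\le C_n^2.
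\]
\end{ass}

The units in $H$ are unrestricted. Their number, $nC_n$, is of the order that \eqref{eq:mean} allows for units with a large effect on everyone. Define
\[
\tilde\Omega_n=n^{2\varrho-2}\sum_{i\sim j}\cov(u_i,u_j\mid\D_{-\A(i)}),\qquad
\Omega_n=\tfrac12(\tilde\Omega_n+\tilde\Omega_n^\top).
\]
Here and below, sums over pairs run over ordered pairs. Symmetrization is needed because the conditioning varies with $i$. For direct effects under Bernoulli or cluster designs, $\Omega_n=\Omega_n^0$.

\begin{ass}\label{ass:rate}\textbf{(Asymptotic Rate)}
For some $\varrho>0$ and $\kappa\in(0,1)$, the eigenvalues of $\Omega_n$ lie in $[\kappa,1/\kappa]$ almost surely for all large $n$.
\end{ass}

\subsection{Asymptotic Results}

\begin{thm}\label{thm:main}\textbf{(Asymptotic Normality)}
Let Assumptions \ref{ass:Y}--\ref{ass:rate} hold with $n^{2\varrho}A_nB_n=O(n)$ and $nC_n^2/A_n\to0$. Then
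\[
n^{\varrho}\,\Omega_n^{-1/2}(\hat V_n-V^*)\stackrel{d}{\to}N(0,I_m).
\]
More generally, the two rate conditions may be replaced by
\begin{equation}\label{eq:general}
L_n^9\Big(\frac{A_n}{n}+\frac{nC_n^2}{A_n}\Big)\to0,\qquad L_n=\max\{1,\,n^{2\varrho-1}A_nB_n\}.
\end{equation}
\end{thm}

The scale need not converge to a constant. For instance, take the design and exposure of Example \ref{ex:pairs} with $Y_j=(1+D_1)(1+n^{-1}\sum_iD_i)$. Every outcome depends on every treatment, and the theorem applies with $H=\{1\}$ and $C_n=2/n$. Here $\Omega_n=\frac94(1+D_1)^2+o_p(1)$.

The original influence condition can also be retained, at a different rate.

\begin{cor}\label{cor:mean}\textbf{(Influence Bounded in Mean)}
Let Assumptions \ref{ass:Y}--\ref{ass:design} and \ref{ass:rate} hold with $n^{2\varrho}A_nB_n=O(n)$. If \eqref{eq:mean} holds with $nC_n^0/A_n\to0$, the conclusion of Theorem \ref{thm:main} follows. If the sum in \eqref{eq:mean} is instead read as running over both $i$ and $j$, with any choice of $\bd$ for each $j$, the original rate $n(C_n^0)^2/A_n\to0$ suffices.
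\end{cor}

In Example \ref{ex:pairs} one can take $nC_n^2/A_n=4c^2$ and $nC_n^0/A_n=2c$, with $c$ arbitrarily small. So for neither quantity can convergence to zero be relaxed to a small constant bound.

\section{Conclusion}

A bound on mean influence at the rate proposed in \cite{Men26} leaves room for reciprocal spillovers, which add variance that the scale matrix does not record. A bound on mean square influence at the same rate rules them out. With the two amendments concerning neighborhoods, asymptotic normality then follows from a cancellation that takes place unit by unit. Estimation of $\Omega_n$ is a separate question that is not treated here.

\appendix

\section{Proofs for Results in Section \ref{sec:stat}}\label{sec:proofs}

Write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|X\|=(\E|X|^2)^{1/2}$, $v^\pm=\max\{\pm v,0\}$ and $\ii=\sqrt{-1}$. Abbreviate $A_n,B_n,C_n,L_n$ to $A,B,C,L$, and let
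\[
P_i=\E[\,\cdot\mid\D_{-\A(i)}],\qquad Q_i=\id-P_i.
\]
These are orthogonal projections, and they commute. Indeed, by Assumption \ref{ass:design} the treatments on the four cells of the partition generated by $\A(i)$ and $\A(j)$ are mutually independent. Both $P_iP_j$ and $P_jP_i$ therefore integrate out $\D_{\A(i)\cup\A(j)}$.

\subsection{Bounded Summands}

In this subsection, indices range over a subset $J$ of $\{1,\dots,n\}$. Let $X_i$ be $\mathbb R^m$-valued functions of $\D$ with $P_iX_i=0$ and $|X_i|\le b$. Put
\begin{equation}\label{eq:objects}
S=\sum_iX_i,\quad U_i=\sum_{j\sim i}X_j,\quad W=\sum_iP_i(X_iU_i^\top),\quad\delta^2=\sum_{i\not\sim j}\|Q_iX_j\|^2.
\end{equation}
If $\delta=0$, then $Q_iS=Q_iU_i$ for every $i$. The first lemma shows that this remains nearly true for small $\delta$, once $S$ is slightly modified.

\begin{lem}\label{lem:cut}\textbf{(Projection)}
There is a random vector $\tilde S$ with
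\[
\|S-\tilde S\|^2\le2\delta^2,\qquad\sum_i\|Q_i(\tilde S-U_i)\|^2\le2A\delta^2.
\]
\end{lem}

\begin{proof}
The projections $\Pi_I=\prod_{i\in I}Q_i\prod_{i\notin I}P_i$, for $I\subset J$, are mutually orthogonal and sum to the identity. Set $\tilde S=\sum_{|I|\le2A}\Pi_IS$. By Pythagoras, it suffices to check both inequalities on each component $I$.

On that component, $Q_i$ is the identity if $i\in I$ and zero otherwise. Let $z_j=\Pi_IX_j$, which vanishes unless $j\in I$. The contribution to $\delta^2$ is
\[
\delta_I^2=\sum_{i,j\in I,\;i\not\sim j}\|z_j\|^2.
\]
If $|I|\le2A$, the contribution to the first left-hand side is zero. By Cauchy--Schwarz, the contribution to the second is
\[
\sum_{i\in I}\Big\|\sum_{j\in I,\;j\not\sim i}z_j\Big\|^2\le2A\delta_I^2.
\]
If $|I|>2A$, then $\delta_I^2\ge\frac12|I|\sum_j\|z_j\|^2$, and the two contributions are
\[
\Big\|\sum_{j\in I}z_j\Big\|^2\le|I|\sum_j\|z_j\|^2\le2\delta_I^2,\qquad
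\sum_{i\in I}\Big\|\sum_{j\sim i}z_j\Big\|^2\le A^2\sum_j\|z_j\|^2\le A\delta_I^2.\qedhere
\]
\end{proof}

\begin{prp}\label{prp:gauss}\textbf{(Gaussian Approximation)}
Let $\theta\in\mathbb R^m$ and $v=\theta^\top W\theta$. Let $g$ be a complex-valued Lipschitz function of an $m\times m$ matrix, with $|g|\le1$. Then, up to a constant depending only on $\theta$ and $g$,
\[
\Big|\E\Big[g(W)\big(e^{\ii\theta^\top S}-e^{-v^+/2}\big)\Big]\Big|\lesssim\E v^-+(1+nAb^2)(Ab+\delta).
\]
\end{prp}

\begin{proof}
The left side is at most $2$, so assume $Ab\le1$. For $\lambda\in[0,1]$ define
\[
f_\lambda(s,w)=g(w)\exp\Big(\ii\lambda\theta^\top s-\tfrac12(1-\lambda^2)(\theta^\top w\theta)^+\Big).
\]
These functions are bounded by one and are Lipschitz in $(s,w)$, uniformly in $\lambda$. The quantity to be bounded is $|\E f_1(S,W)-\E f_0(S,W)|$, and replacing $S$ by $\tilde S$ changes it by $O(\delta)$. It therefore suffices to bound the derivative of $\E F$, where $F=f_\lambda(\tilde S,W)$.

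Put
\[
x_i=\theta^\top X_i,\qquad y_i=\theta^\top Q_iU_i,\qquad v_i=P_i(x_iy_i),\qquad\zeta_i=\ii x_i+\lambda v_i.
\]
Then $\sum_iv_i=v$ because $P_ix_i=0$. Also $|y_i|\lesssim Ab$, $|v_i|\lesssim Ab^2$ and $|\zeta_i|\lesssim b$. Differentiation gives
\begin{equation}\label{eq:deriv}
\frac{d}{d\lambda}\E F=\E\big[(\ii\theta^\top\tilde S+\lambda v^+)F\big]=\sum_i\E[\zeta_iF]+O(\delta+\E v^-).
\end{equation}
In the $i$th term, compare $F$ with
\[
F_i=f_\lambda(P_i\tilde S+Q_iU_i,\,P_iW)=e^{\ii\lambda y_i}f_\lambda(P_i\tilde S,P_iW).
\]
The last factor is a function of $\D_{-\A(i)}$. Expanding the exponential,
\begin{equation}\label{eq:cancel}
P_i\big(\zeta_ie^{\ii\lambda y_i}\big)=\underbrace{\ii P_ix_i-\lambda P_i(x_iy_i)+\lambda v_i}_{=\,0}+\,O(A^2b^3).
\end{equation}
Thus $\E[\zeta_iF_i]=O(A^2b^3)$, and the Lipschitz bound on $F-F_i$ yields
\begin{equation}\label{eq:three}
\Big|\sum_i\E[\zeta_iF]\Big|\lesssim nA^2b^3+b\sum_i\|Q_i(\tilde S-U_i)\|+b\sum_i\|Q_iW\|.
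\end{equation}
By Lemma \ref{lem:cut} and Cauchy--Schwarz, the middle term is at most $b\sqrt{2nA}\,\delta\le(1+nAb^2)\delta$.

For the last term, commutativity gives $Q_iW=\sum_{k\sim l}P_kQ_i(X_kX_l^\top)$. Since a conditional expectation is a best mean square approximation,
\[
\|Q_i(X_kX_l^\top)\|\le\|X_kX_l^\top-(P_iX_k)(P_iX_l)^\top\|\le b\big(\|Q_iX_k\|+\|Q_iX_l\|\big).
\]
Consequently
\[
b\sum_i\|Q_iW\|\le2Ab^2\sum_{i,k}\|Q_iX_k\|\le2Ab^2(nAb+n\delta).
\]
Here each of the at most $nA$ pairs $i\sim k$ contributes at most $b$, and Cauchy--Schwarz bounds the rest by $n\delta$. Substituting into \eqref{eq:three} and integrating \eqref{eq:deriv} over $\lambda$ completes the proof.
\end{proof}

\subsection{Importance Weights}

The next lemma translates Assumption \ref{ass:infl} into a bound on $\delta$. Its second part serves to discard large weights. Fix a level $t$ and omit it from the notation.

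\begin{lem}\label{lem:weights}\textbf{(Moment Bounds)}
Each $r_j$ is a function of $\D_{\A(j)}$. Let $w_j$ be any function of $\D_{\A(j)}$ with $0\le w_j\le r_j$, and put $u_j^w=(\id-E_j)(w_jY_j)$. Then $P_ju_j^w=0$ and, with all indices outside $H$,
\begin{align}
\sum_{i\not\sim j}\|Q_iu_j^w\|^2&\le Kn^2C^2\quad\text{if every $w_j\le K$},\label{eq:delta}\\
\Big\|\sum_ju_j^w\Big\|^2&\le nAB_Y^2\max_j\|w_j\|^2+4n^2C^2.\label{eq:var}
\end{align}
\end{lem}

\begin{proof}
By Assumption \ref{ass:design}, the conditional law of $\D_{\N(j)}$ given $\D_{-\N(j)}$ involves only treatments in $\A(j)$. This proves the first claim. It also shows that, for $i\not\sim j$, $P_i$ commutes with $E_j$ and with multiplication by $w_j$. Moreover $P_jE_j=P_j$, so $P_ju_j^w=0$ and $P_jr_j=1$.

For $i\not\sim j$ write $\varphi_{ij}=\varphi_{ij}(\D_{\N(j)})$. Then
\begin{equation}\label{eq:Qu}
Q_iu_j^w=(\id-E_j)(w_jQ_iY_j),\qquad|Q_iY_j|\le\varphi_{ij}.
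\end{equation}
By \eqref{eq:ipw} and Assumption \ref{ass:infl},
\begin{equation}\label{eq:budget}
\sum_{i\not\sim j}\E[r_j\varphi_{ij}^2]\le n^2C^2.
\end{equation}
Since $\id-E_j$ is a contraction and $w_j^2\le Kr_j$, this proves \eqref{eq:delta}.

In \eqref{eq:var}, the pairs $i\sim j$ give the first term by Cauchy--Schwarz. For $i\not\sim j$, \eqref{eq:Qu} shows that $|Q_iu_j^w|\le\xi_{ij}:=(\id+E_j)(r_j\varphi_{ij})$. This variable satisfies $P_i\xi_{ij}=\xi_{ij}$ and $P_j\xi_{ij}=2P_j(r_j\varphi_{ij})$. Conditional Cauchy--Schwarz and $P_jr_j=1$ give $\|P_j\xi_{ij}\|^2\le4\E[r_j\varphi_{ij}^2]$. Moving commuting projections across the inner product twice,
\begin{align*}
|\E[u_i^wu_j^w]|=|\E[Q_ju_i^w\cdot Q_iu_j^w]|&\le\E[\xi_{ji}\xi_{ij}]=\E[P_i\xi_{ji}\cdot P_j\xi_{ij}]\\
&\le2\E[r_i\varphi_{ji}^2]+2\E[r_j\varphi_{ij}^2].
\end{align*}
Summing and applying \eqref{eq:budget} gives the second term.
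\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The two rate conditions make $L$ bounded and $A/n=O(n^{-2\varrho})$, so they imply \eqref{eq:general}. Assume \eqref{eq:general}, and put $a=n^{\varrho-1}$ and $\varepsilon^2=A/n+nC^2/A$. Then $nABa^2\le L$, and $C\le\varepsilon^2\le1$ for large $n$. Constants below may depend on $m$, $B_Y$, $\theta$ and $g$.

For each weight $r$, H\"older's inequality and $\E r=1$ give $\E r^2\le(\E r^4)^{1/3}$. Assumption \ref{ass:r} thus yields $\E r^4\le B^2+(\E r^4)^{2/3}$, and hence $\E r^4\le8B^2$. For $M\ge1$ let $w_{it}=r_{it}\mathbf 1\{r_{it}\le M\sqrt B\}$, so that
\[
\|r_{it}\|\lesssim\sqrt B,\qquad\|r_{it}-w_{it}\|\lesssim\sqrt B/M.
\]
Let $J$ be the complement of $H$. Set $X_i=a\,(u_i^w(t))_t$ for $i\in J$ and $X_i=0$ for $i\in H$, and define $S$, $W$, $\delta$ by \eqref{eq:objects}. One may take $b=2\sqrt m\,B_YaM\sqrt B$. With \eqref{eq:delta}, this gives
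\[
nAb^2\lesssim M^2L,\qquad Ab+\delta\lesssim M\sqrt L\,\varepsilon.
\]

Now compare $(S,W)$ with $S_n=a\sum_{i=1}^nu_i=n^\varrho(\hat V_n-V^*)$ and $\tilde\Omega_n=a^2\sum_{i\sim j}P_i(u_iu_j^\top)$. The triangle inequality on $H$, and \eqref{eq:var} for the weights $r-w$, give
\[
\|S_n-S\|\lesssim a\big(nC\sqrt B+\sqrt{nAB}/M\big)\le\sqrt L\,(\varepsilon+1/M).
\]
Cauchy--Schwarz, applied term by term, gives
\[
\E|\tilde\Omega_n-W|\lesssim Aa\sqrt B\sum_{i=1}^n\|au_i-X_i\|\lesssim ABa^2\big(|H|+n/M\big)\le L(\varepsilon+1/M).
\]
The same bound holds for $\E v^-$, because $\theta^\top\tilde\Omega_n\theta\ge0$.

Apply Proposition \ref{prp:gauss} with $g(w)=e^{\ii\operatorname{tr}(\Lambda w)}$, where $\Lambda$ is symmetric. The integrand there is Lipschitz in $(S,W)$ and depends on $W$ only through its symmetric part. Therefore
\begin{equation}\label{eq:cf}
\Big|\E\Big[e^{\ii\operatorname{tr}(\Lambda\Omega_n)}\big(e^{\ii\theta^\top S_n}-e^{-\theta^\top\Omega_n\theta/2}\big)\Big]\Big|\lesssim\frac LM+M^3L^{3/2}\varepsilon.
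\end{equation}
Choose $M=(L\varepsilon^2)^{-1/8}$, which exceeds one for large $n$. The right side becomes $2(L^9\varepsilon^2)^{1/8}$ and tends to zero.

By Assumption \ref{ass:rate}, $\Omega_n$ eventually lies in a compact set of positive definite matrices. Every subsequence thus has a further subsequence along which $\Omega_n$ converges in law to some $\Omega$ in that set. Along it, \eqref{eq:cf} and L\'evy's continuity theorem give
\[
(S_n,\Omega_n)\stackrel{d}{\to}(\Omega^{1/2}Z,\Omega),
\]
where $Z\sim N(0,I_m)$ is independent of $\Omega$. By continuous mapping, $\Omega_n^{-1/2}S_n\stackrel{d}{\to}Z$. This limit does not depend on the subsequence, which proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor:mean}}

Take $H=\emptyset$ and use $\varphi_{ij}^2\le2B_Y\varphi_{ij}$. Under \eqref{eq:mean}, Assumption \ref{ass:infl} holds with $C_n^2=2B_YC_n^0$, so $nC_n^2/A_n\to0$. Under the double-sum reading it holds with $C_n^2=2B_YC_n^0/n$, and then
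\[
nC_n^2/A_n=2B_YC_n^0/A_n\le2B_Y\big(n(C_n^0)^2/A_n\big)^{1/2}\to0.
\]
Theorem \ref{thm:main} applies in both cases.\qed

\begin{thebibliography}{99}

\bibitem[Bolthausen(1982)]{Bol82}
Bolthausen, E. (1982): ``On the central limit theorem for stationary mixing random fields,'' \emph{Annals of Probability}, 10, 1047--1050.

\bibitem[Chin(2019)]{Chi19}
Chin, A. (2019): ``Central limit theorems via Stein's method for randomized experiments under interference,'' arXiv:1804.03105.

\bibitem[Comets and Jan\v{z}ura(1998)]{CJa98}
Comets, F., and M. Jan\v{z}ura (1998): ``A central limit theorem for conditionally centred random fields with an application to Markov fields,'' \emph{Journal of Applied Probability}, 35, 608--621.

\bibitem[Deb(2025)]{Deb25}
Deb, N. (2025): ``Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields,'' arXiv:2510.04972.

\bibitem[Efron and Stein(1981)]{ESt81}
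Efron, B., and C. Stein (1981): ``The jackknife estimate of variance,'' \emph{Annals of Statistics}, 9, 586--596.

\bibitem[Hoeffding(1948)]{Hoe48}
Hoeffding, W. (1948): ``A class of statistics with asymptotically normal distribution,'' \emph{Annals of Mathematical Statistics}, 19, 293--325.

\bibitem[Jensen and K\"unsch(1994)]{JKu94}
Jensen, J. L., and H. R. K\"unsch (1994): ``On asymptotic normality of pseudo likelihood estimates for pairwise interaction processes,'' \emph{Annals of the Institute of Statistical Mathematics}, 46, 475--486.

\bibitem[Li and Wager(2022)]{LWa22}
Li, S., and S. Wager (2022): ``Random graph asymptotics for treatment effect estimation under network interference,'' \emph{Annals of Statistics}, 50, 2334--2358.

\bibitem[Menzel(2026)]{Men26}
Menzel, K. (2026): ``Fixed-population causal inference for models of equilibrium,'' arXiv:2501.19394, first posted January 2025, version of August 2026.

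\bibitem[Nourdin and Nualart(2010)]{NNu10}
Nourdin, I., and D. Nualart (2010): ``Central limit theorems for multiple Skorohod integrals,'' \emph{Journal of Theoretical Probability}, 23, 39--64.

\bibitem[Nourdin, Nualart, and Peccati(2016)]{NNP16}
Nourdin, I., D. Nualart, and G. Peccati (2016): ``Quantitative stable limit theorems on the Wiener space,'' \emph{Annals of Probability}, 44, 1--41.

\bibitem[O'Donnell(2014)]{ODo14}
O'Donnell, R. (2014): \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Park and Wager(2026)]{PWa26}
Park, B., and S. Wager (2026): ``Treatment effect estimation under convergent network interference,'' arXiv:2603.25032.

\bibitem[S\"avje, Aronow, and Hudgens(2021)]{SAH21}
S\"avje, F., P. M. Aronow, and M. G. Hudgens (2021): ``Average treatment effects in the presence of unknown interference,'' \emph{Annals of Statistics}, 49, 673--701.

\bibitem[Tikhomirov(1980)]{Tik80}
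Tikhomirov, A. N. (1980): ``On the convergence rate in the central limit theorem for weakly dependent random variables,'' \emph{Theory of Probability and Its Applications}, 25, 790--809.

\end{thebibliography}

\end{document}
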